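# Optimal Proximal Complexity of Constrained Nonconvex Optimization for Every Łojasiewicz Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact augmented Lagrangian method of Li, Chen, Liu, Lu and Xu finds an $\varepsilon$-KKT point in $\tilde O(\varepsilon^{-3})$ proximal gradient steps, provided the slope of the constraint violation is bounded away from zero. Recent work lowers this to $\tilde O(\varepsilon^{-5/2})$ under the same type of condition. We allow the slope to vanish like the $\theta$-th power of the violation, and we determine the optimal number of proximal steps for every $\theta\ge0$. It is $\Theta(\varepsilon^{-5/2-\theta})$ for $\theta\le1$, $\Theta(\varepsilon^{-7/2})$ for $1\le\theta\le2$, and $\Theta(\varepsilon^{1/2-2\theta})$ for $\theta\ge2$. For affine constraints and $\theta\le 1$ it is $\Theta(\varepsilon^{-(5+\theta)/2})$. One method attains all these rates, without logarithmic factors and without knowing $\theta$. The lower bounds hold for all randomized algorithms, even with access to full Jacobians. From a nearly feasible start, the upper bounds cover semialgebraic constraint systems without any constraint qualification.

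## 1 INTRODUCTION

First-order methods (FOMs) are the usual choice for large problems with functional constraints. We study their complexity on
$$\min_x\ f_0(x):=g(x)+h(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$
where $g$ and the vector function $c$ are smooth and possibly nonconvex, and $h$ is closed and convex with domain $X$.

Most guarantees for (1) rely on a regularity condition. When $h$ is the indicator of $X$, the condition is the case $\theta=0$ of
$$\operatorname{dist}\big(-J(x)^\top c(x),\,\mathcal N_X(x)\big)\ge v\|c(x)\|^{1+\theta},\tag{2}$$
where $J$ is the Jacobian of $c$ and $\mathcal N_X$ is the normal cone. The case $\theta=0$ excludes simple degeneracies, such as a hyperplane tangent to a ball. In contrast, (2) holds with some $\theta<1$ near the feasible set of every compact semialgebraic system. We determine how the complexity depends on $\theta$.

### 1.1 Related works

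For $\theta=0$, Sahin et al. (2019) analyzed an inexact augmented Lagrangian method (iALM). Li et al. (2021, Theorem 2) improved the complexity of the iALM to $\tilde O(\varepsilon^{-3})$ proximal gradient steps, and to $\tilde O(\varepsilon^{-5/2})$ for affine constraints. That theorem is our starting point. Lin et al. (2022) obtained the same orders with a penalty method.

The closest later work is by Zuo et al. (2026). They apply prox-linear steps to a Huber penalty under a local form of (2) with $\theta=0$. Their method uses $O(\varepsilon^{-2})$ evaluations and $\tilde O(\varepsilon^{-5/2})$ proximal steps, or fewer proximal steps when there are few constraints. L. Li et al. (2026) reach $O(\varepsilon^{-5/2})$ with a single loop for Lipschitz composite problems.

Less is known for $\theta>0$. Lu et al. (2024) use (2) with a stochastic objective and obtain, in our notation, $\tilde O(\varepsilon^{-\max\{3+\theta,\,2+2\theta\}})$ first-order operations. Without regularity, Kong et al. (2019) obtain $\tilde O(\varepsilon^{-3})$ for affine constraints, and Lin et al. (2022) obtain $\tilde O(\varepsilon^{-4})$ for nonconvex constraints from a feasible start.

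On the lower-bound side, Carmon et al. (2020) proved $\Omega(\varepsilon^{-2})$ without constraints. For game stationarity in nonconvex-concave minimax problems, $\Omega(\varepsilon^{-5/2})$ was proved by Pan et al. (2026) for deterministic methods and by Zhang et al. (2026) for zero-respecting methods. These two results fix the size of the dual domain, whereas the multipliers under (2) can grow as $\varepsilon\to0$.

### 1.2 Contributions

Our contributions are three-fold. Let
$$p(\theta)=\max\big\{2+\min\{\theta,1\},\ 2\theta-1\big\}.$$

First, we give an iALM that needs $O(\varepsilon^{-p(\theta)-1/2})$ proximal steps and $O(\varepsilon^{-p(\theta)})$ evaluations. For $0<\theta<1/2$, this is faster than the rate of Li et al. (2021) on a larger class of problems. For $\theta=0$, it is the rate of Zuo et al. (2026) without the logarithm.

Second, we show that $O(\varepsilon^{-(5+\theta)/2})$ proximal steps suffice for affine constraints.

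Third, we prove matching lower bounds for randomized algorithms. The method is assembled from known tools, so these lower bounds are the main technical contribution.

### 1.3 Complexity comparison on different methods

Table 1 lists the costs of finding an $\varepsilon$-KKT point.

**Table 1.** Complexity results for (1).

| Method | constraint | regularity | evaluations | proximal steps |
|---|---|---|---|---|
| Kong et al. (2019) | affine | none | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-3})$ |
| Li et al. (2021) | affine | $\theta=0$ | $\tilde O(\varepsilon^{-5/2})$ | $\tilde O(\varepsilon^{-5/2})$ |
| Li et al. (2021) | nonconvex | $\theta=0$ | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-3})$ |
| Zuo et al. (2026) | nonconvex | $\theta=0$ | $O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-5/2})$ |
| this paper | affine | $0\le\theta<1$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-(5+\theta)/2})$ |
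| this paper | nonconvex | $\theta\ge0$ | $\Theta(\varepsilon^{-p(\theta)})$ | $\Theta(\varepsilon^{-p(\theta)-1/2})$ |

### 1.4 Notations, definitions, and assumptions

Norms are Euclidean or spectral, $s_+=\max\{s,0\}$, and $\iota_X$ is the indicator of $X$. An *evaluation* returns $g,\nabla g,c,J$ at a point. A *proximal step* returns $\operatorname{prox}_{sh}(z)$ and the value of $h$ there, for any chosen $z$ and $s>0$. A point $x^0\in X$ and the value $h(x^0)$ are given. Constants in $O(\cdot)$ are independent of $\varepsilon$ and of the dimensions.

**Definition 1 ($\varepsilon$-KKT point).** A point $x\in X$ is an $\varepsilon$-KKT point if $\|c(x)\|\le\varepsilon$ and $\operatorname{dist}(0,\partial f_0(x)+J(x)^\top\lambda)\le\varepsilon$ for some $\lambda$.

**Assumption 1 (smoothness).** $\nabla g$ is $L_0$-Lipschitz with $L_0\ge1$, and $J$ is $L$-Lipschitz. We take $L=0$ in the affine case and $L>0$ otherwise.

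**Assumption 2 (boundedness).** $X$ is compact with diameter at most $D$. On $X$ we have $|f_0|,\|\nabla g\|\le B_0$ and $\|c\|,\|J\|\le B_c$.

## 2 AN AL-BASED FOM THAT ADAPTS TO THE EXPONENT

Define the Huber function by $H_\delta(w)=\|w\|^2/(2\delta)$ if $\|w\|\le\delta$, and $H_\delta(w)=\|w\|-\delta/2$ otherwise. It is convex, $1$-Lipschitz and $\delta^{-1}$-smooth. Fix $y_{\max}\ge0$. For $\|y\|\le y_{\max}$ and $R\ge1$, we use the augmented Lagrangian (AL)
$$\mathcal L(x)=f_0(x)+\varphi(c(x)),\qquad \varphi(w)=y^\top w+RH_\delta(w).\tag{3}$$
Where $\|c(x)\|\le\delta$, this is the classical AL with penalty $R/\delta$. We describe the three layers of the method from the inside out. Proofs are in Appendix A.

### 2.1 Accelerated proximal gradient (APG) method for the convex models

Put $\rho=L_0+(y_{\max}+R)L$, $\hat L=\rho+RB_c^2/\delta$ and $\kappa=\hat L/\rho$. For $z\in X$, let
$$m_z(x)=g(z)+\nabla g(z)^\top(x-z)+\varphi\big(c(z)+J(z)(x-z)\big)+\tfrac\rho2\|x-z\|^2+h(x).$$
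Assumption 1 gives $m_z\ge\mathcal L$, with equality at $z$. The smooth part of $m_z$ is $\rho$-strongly convex and $\hat L$-smooth.

Let $\mathrm{APG}_z(x)$ be the result of $\lceil\sqrt{8\kappa}\rceil$ steps of FISTA on $m_z$, started at $x$. After $j$ steps, FISTA has error at most $2\hat L\|x-x^*\|^2/(j+1)^2$, where $x^*$ is the minimizer (Beck and Teboulle, 2009, Theorem 4.4). Strong convexity then gives the following.

**Lemma 1.** $m_z(\mathrm{APG}_z(x))-\min m_z\le\frac12\big(m_z(x)-\min m_z\big)$.

### 2.2 Inexact prox-linear method for the AL subproblems

The middle layer follows Drusvyatskiy and Paquette (2019) and Zuo et al. (2026). It solves only the last model accurately, which avoids a logarithmic factor.

**Algorithm 1:** $\mathrm{iPL}(\mathcal L,z^0,\omega)$

1. Set $z=z^0$.
2. Compute $z^+=\mathrm{APG}_z(z)$. If $m_z(z)-m_z(z^+)>\omega^2/(256\rho)$, set $z=z^+$ and repeat this step.
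3. Starting from $z$, apply $\mathrm{APG}_z$ a total of $\lceil\log_2\kappa\rceil$ times to get $\tilde x$.
4. Take one proximal gradient step on $m_z$ from $\tilde x$, with step size $1/\hat L$, to get $\hat x$.
5. Return $\hat x$ and $\lambda=\nabla\varphi\big(c(z)+J(z)(\hat x-z)\big)$.

**Theorem 1.** Let $\omega^2\le\rho\delta$. Then $\mathcal L(\hat x)\le\mathcal L(z^0)$ and
$$\operatorname{dist}\big(0,\partial f_0(\hat x)+J(\hat x)^\top\lambda\big)\le\omega,\qquad\|\lambda-\nabla\varphi(c(\hat x))\|\le1.$$
Algorithm 1 uses at most $E=2+256\rho\,\omega^{-2}(\mathcal L(z^0)-\mathcal L(\hat x))$ evaluations and $O(\sqrt\kappa\,(E+\log\kappa))$ proximal steps.

### 2.3 Inexact augmented Lagrangian method (iALM)

The outer layer doubles $R$. It may restart from an anchor point $\bar x$, a safeguard used by Lu and Zhang (2012).

**Algorithm 2:** $\mathrm{iALM}(\bar x,\delta,\omega)$

Set $x_0=\bar x$ and $y_0=0$. For $k=0,1,\dots$:

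1. Let $R_k=2^k$. Let $\mathcal L_k,\rho_k,\kappa_k$ correspond to $(y_k,R_k,\delta)$, and let $\omega_k=\min\{\omega,\sqrt{\rho_k\delta}\}$.
2. Let $z_k$ minimize $\mathcal L_k$ over $\{x_k,\bar x\}$. Compute $(x_{k+1},\lambda_{k+1})=\mathrm{iPL}(\mathcal L_k,z_k,\omega_k)$.
3. If $\|c(x_{k+1})\|\le\delta$, return $x_{k+1}$.
4. Let $y_{k+1}$ be the projection of $\lambda_{k+1}$ onto $\{\|y\|\le y_{\max}\}$.

The complete method has two phases:
$$\bar x=\mathrm{iALM}(x^0,\varepsilon/2,1),\qquad x^{\rm out}=\mathrm{iALM}(\bar x,\varepsilon,\varepsilon).\tag{4}$$
The first phase may need a very large penalty, but it asks for little stationarity. The second asks for high accuracy, but its anchor keeps $R_k=O(1/\varepsilon)$.

## 3 COMPLEXITY RESULTS

The next assumption extends (2) to general $h$.

**Assumption 3 (regularity with exponent $\theta\ge0$).** There are $v,r_0>0$ and $B_h\ge0$ such that $\|c(x^0)\|\le r_0/2$ and
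$$\operatorname{dist}\big(-\beta J(x)^\top c(x),\,\partial h(x)\big)\ge\beta v\|c(x)\|^{1+\theta}-B_h\tag{5}$$
for all $\beta>0$ and all $x\in X$ with $\|c(x)\|\le r_0$.

**Remark 1.** Li et al. (2021) assume $v\|c\|\le\operatorname{dist}(-J^\top c,\partial h/\beta)$ at their outer iterates. If this holds on $X$ for all $\beta\ge\beta_0$, then Assumption 3 holds for every $x^0$, with $\theta=0$, $r_0=2B_c$ and $B_h=\beta_0vB_c$. Our proof also uses (5) only at outer iterates, although conditions along two different trajectories are not formally comparable.

### 3.1 Examples with the regularity condition

In this subsection, $h$ is $\iota_X$ plus a $B_h$-Lipschitz convex function, and (1) is feasible. Then (2) implies (5).

**Claim 1.** If $X$ and $c$ are semialgebraic, there are $\theta\in[0,1)$ and $v,r_0>0$ such that (2) holds whenever $x\in X$ and $\|c(x)\|\le r_0$.

**Claim 2.** Let $\theta\le1$. Suppose each infeasible $x\in X$ has a feasible point $\bar x$ such that $\|x-\bar x\|\le C\|c(x)\|^{1-\theta}$ and $c$ is affine on $[x,\bar x]$. Then (2) holds on $X$ with $v=1/C$.

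Affine constraints therefore always satisfy (2) with $\theta=1$. For an intermediate exponent, take $X=\{(u,s):|u|^q\le s\le1\}$ with $q>1$, and $c(u,s)=s$. Claim 2 gives $\theta=1-1/q$, and boundary points near the origin rule out any smaller exponent.

### 3.2 Main Theorems

**Theorem 2 (total complexity of iALM).** Let Assumptions 1–3 hold and $0<\varepsilon\le\min\{1,r_0/4\}$. Then (4) returns an $\varepsilon$-KKT point using
$$O\big(\varepsilon^{-p(\theta)-1/2}\big)\text{ proximal steps}\quad\text{and}\quad O\big(\varepsilon^{-p(\theta)}\big)\text{ evaluations}.$$
If $c$ is affine and $\theta\le1$, it uses $O(\varepsilon^{-(5+\theta)/2})$ proximal steps. In that case it uses $O(\varepsilon^{-2})$ evaluations for $\theta<1$, and $\tilde O(\varepsilon^{-2})$ for $\theta=1$.

**Theorem 3 (lower bounds).** For each $\theta\ge0$ there are constants $C,L_0,L,B_0,B_c,D,v$, depending only on $\theta$, with the following property. For every sufficiently small $\varepsilon$ and every integer $Q$, there is a distribution over feasible problems (1) such that:

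1. Each problem satisfies Assumptions 1–3 with $h=\iota_X$, $x^0=0$, $B_h=0$ and $r_0=2B_c$.
2. Any randomized algorithm making at most $Q$ oracle calls has probability at most $1/2$ of returning an $\varepsilon$-KKT point with fewer than $\varepsilon^{-p(\theta)-1/2}/C$ proximal steps or fewer than $\varepsilon^{-p(\theta)}/C$ evaluations.

For $\theta\le1$, the same holds with affine constraints and the thresholds $\varepsilon^{-(5+\theta)/2}/C$ and $\varepsilon^{-2}/C$.

**Remark 2.** Since $Q$ is arbitrary, extra calls of one kind cannot replace calls of the other kind. Theorem 3 concerns dimension-free bounds in which $h$ is accessed through its proximal map. The numbers of variables and constraints in the hard problems grow with $1/\varepsilon$ and $Q$, so the theorem does not exclude better rates for few constraints or for a particular $h$.

## 4 CONSTRUCTION OF THE HARD PROBLEMS

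We insert inner chains into a nonconvex outer chain, as in H. Li et al. (2021) and Pan et al. (2026). A norm bound on the entrances of the inner chains also appears in Zhang et al. (2026). Hiding a chain along random directions follows Woodworth and Srebro (2016) and Carmon et al. (2020).

The difficulty here is to force multipliers of size $\varepsilon^{-\theta}$ while keeping (2) at every point of $X$. We do this by ordering the chain variables. The relevant sums then telescope, so the terms with slope $\varepsilon^{-\theta}$ vary by only $O(\varepsilon^{1-\theta})$ over the whole domain.

### 4.1 An ordered chain

Fix integers $T,N\ge1$ and reals $\gamma\in(0,1]$ and $\ell,\delta>0$ with $S:=2N\delta/\ell\ge1$. There are also $M\ge0$ *marker* variables $z_m$. If $M>0$, we require $T=MK$ for an integer $K$ and fix $\Lambda\ge1$. If $M=0$, all marker terms are omitted.

Let $P$ be the compact convex set of vectors $q=(a,w,w',b,z)$ satisfying
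$$\begin{aligned}
&a_i\ge w_{i1}\ge w'_{i1}\ge\dots\ge w_{iN}\ge w'_{iN}\ge b_i\quad(1\le i\le T),&&\text{(P1)}\\
&1=:b_0\ge b_1\ge\dots\ge b_T\ge b_{T+1}:=0,&&\text{(P2)}\\
&\textstyle\sum_i(a_i-b_{i-1})_+^2\le S^2,&&\text{(P3)}\\
&\Lambda b_{mK}\ge z_m\ge\max\{b_{mK},\Lambda b_{mK+1}\}\quad(1\le m\le M).&&\text{(P4)}
\end{aligned}$$
We call the variables in (P1) *block* $i$. Let
$$V_i(q)=a_i-b_i-\sum_j(w_{ij}-w'_{ij}).$$
This is the sum of the gaps in (P1) that do not lie within a pair $(w_{ij},w'_{ij})$. Since $0\le V_i\le(a_i-b_{i-1})_++(b_{i-1}-b_i)$, we have
$$\|V(q)\|\le2S,\qquad\|(a-1)_+\|\le S\qquad(q\in P).\tag{6}$$

Fix three nondecreasing $C^2$ functions:

- $\psi(s)=(2s-1)_+^3$ for $s\le1$, and $\psi$ is constant for $s\ge2$.
- $\chi(s)=s$ on $[0,2]$, $\chi'\le1$ everywhere, and $\chi'=0$ outside $[-1,3]$.
- $\zeta$ is convex, $\zeta=0$ on $(-\infty,1/2]$, and $\zeta'=1$ on $[1,\infty)$.

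Define
$$F(q)=-\sum_{i=1}^T\Big[\big(\psi(b_{i-1})-\psi(b_i)\big)\chi(a_i)+4\psi(b_i)+\tfrac12(a_i-1)_+^2\Big]-\sum_{m=1}^M\zeta(z_m).$$
Each variable occurs in at most two summands, so $\nabla F$ is Lipschitz with an absolute constant. Also $F(0)=0$ and $\|\nabla F(0)\|=1$.

When $M>0$, we also use, for a parameter $R\ge1$,
$$G(q)=-\sum_{m=1}^M\big[4K\psi(z_m/\Lambda)+R\,\zeta(z_m/R)\big].$$
Otherwise $G=0$.

By uniform continuity, we can choose $\eta>0$ with $2\eta N\sqrt T\le1/4$ such that $q\in P$ and $\|\xi-q\|_\infty\le\eta$ imply
$$|F(\xi)-F(q)|\le1,\qquad|G(\xi)-G(q)|\le1,\qquad\|\nabla F(\xi)-\nabla F(q)\|\le\tfrac14.\tag{7}$$

### 4.2 A random embedding

Draw a uniformly random orthonormal family in $\mathbb R^n$. It has one direction for each $a_i$, $b_i$ and $z_m$, and one direction $e_{ij}$ for each pair $(w_{ij},w'_{ij})$.

For $u,u'\in\mathbb R^n$, define the *readout* $\xi=\xi(u,u')$ as follows. An $a$-, $b$- or $z$-coordinate with direction $e$ equals $e^\top u/\ell$. The remaining coordinates are
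$$\xi_{w_{ij}}=\sqrt N\,e_{ij}^\top u/\ell,\qquad\xi_{w'_{ij}}=\sqrt N\,e_{ij}^\top u'/\ell.$$
In particular, $F(\xi)$ and $G(\xi)$ depend only on $u$.

Let $D_0=1+8\ell(\sqrt T+S+\Lambda\sqrt M)$ and $\bar t\ge12S^2\gamma\ell$. Let $Y$ be the set of $(u,u',t)$ with $\|u\|\le D_0$, $\|u'\|\le2D_0$ and $t\le\bar t$ for which some *witness* $q\in P$ satisfies
$$\|\xi(u,u')-q\|_\infty\le\eta,\qquad t\ge6S\gamma\ell\,\|V(q)\|.\tag{8}$$
The set $Y$ is compact and convex, and it contains $0$. By (P1)–(P4), the component of $u$ in the span of the random directions has norm at most $D_0/2$ on $Y$. Put
$$\Phi(u,u',t)=\gamma\ell F(\xi)+t.$$

The next three lemmas are proved in Appendix B.

**Lemma 2 (restoration).** If $(u,u',t)\in Y$, then $(u,u,t')\in Y$ for some $t'$ with $0\le t'-t\le\min\{6S\gamma N\|u-u'\|,\ \bar t\}$.

**Lemma 3 (descent).** Let $(u,u',t)\in Y$ have witness $q$, and let $\|u-u'\|\le\delta$. If $t>0$ or $b_T<1$, there is a unit feasible direction of the form $(\dot u,\dot u,\dot t)$ along which $\Phi$ has derivative at most $-\gamma/8$.

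In our instances, $X$ is either $Y$ or the product of $Y$ with a fixed interval. The functions $g$ and $c$ depend on the random directions only through $F(\xi)$ and $G(\xi)$. We multiply these two terms by a fixed smooth cutoff of $\|u\|/D_0$, equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. This changes nothing near $X$.

**Lemma 4 (progress).** Fix $Q$ and $i\le T$, and let $n$ be large enough. Consider any algorithm making at most $Q$ calls on such an instance. With probability at least $1/2$, the following holds: if the output lies in $X$ and has $\xi_{b_i}>\eta$, then the algorithm made at least $i$ evaluations and at least $iN$ proximal steps.

## 5 CONCLUSION

We have determined the dimension-free number of proximal steps needed for an $\varepsilon$-KKT point of (1), for every Łojasiewicz exponent of the constraint violation. A two-phase iALM attains this number without knowing the exponent. Our lower bounds leave open the optimal rates for particular domains such as boxes and balls.

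## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 1

Each repetition of step 2 lowers $\mathcal L$ by more than $\omega^2/(256\rho)$, so the loop ends.

Let $z$ be the last center, $m=m_z$, and $z^*=\arg\min m$. Lemma 1 and the failed test give
$$m(z)-\min m\le\frac{\omega^2}{128\rho},\qquad m(\tilde x)-\min m\le\frac{\omega^2}{128\hat L}.$$
The proximal gradient step satisfies
$$m(\tilde x)-m(\hat x)\ge\tfrac{\hat L}2\|\hat x-\tilde x\|^2,\qquad\operatorname{dist}(0,\partial m(\hat x))\le2\hat L\|\hat x-\tilde x\|.$$
Hence $\operatorname{dist}(0,\partial m(\hat x))\le\omega/4$.

We also have $\mathcal L(\hat x)\le m(\hat x)\le m(z)=\mathcal L(z)$. Together with the decrease in step 2, this proves the descent claim and both operation counts.

By strong convexity, $z$ and $\hat x$ both lie within $\omega/(8\rho)$ of $z^*$. So $\|\hat x-z\|\le\omega/(4\rho)$. Since $\|\lambda\|\le y_{\max}+R$,
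$$\operatorname{dist}\big(0,\partial f_0(\hat x)+J(\hat x)^\top\lambda\big)\le\frac\omega4+(\rho+L_0+L\|\lambda\|)\|\hat x-z\|\le\omega.$$
Finally, since $RL\le\rho$,
$$\|\lambda-\nabla\varphi(c(\hat x))\|\le\frac R\delta\cdot\frac L2\|\hat x-z\|^2\le\frac{\omega^2}{32\rho\delta}\le1.\qquad\square$$

### A.2 Proofs of Claims 1 and 2

For Claim 1, we use Theorem 3.1 of Bolte et al. (2007). Let $f$ be subanalytic and continuous on its closed domain, and let $\bar x$ be a critical point. The theorem states that $|f-f(\bar x)|^\theta\le C\operatorname{dist}(0,\partial f)$ near $\bar x$, for some $\theta\in[0,1)$ and $C$, at points where $f\ne f(\bar x)$.

Apply it to $f=\|c\|+\iota_X$ at each feasible point. Where $c\ne0$, we have $\partial f=J^\top c/\|c\|+\mathcal N_X$. By compactness, finitely many of the resulting neighborhoods cover $\{x\in X:\|c(x)\|\le r_0\}$ for some $r_0\in(0,1]$. Take the largest of their exponents and constants.

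For Claim 2, note that every vector $s$ and every feasible direction $d\neq0$ of $X$ at $x$ satisfy
$$\operatorname{dist}(-s,\mathcal N_X(x))\ge-s^\top d/\|d\|.\tag{9}$$
Take $d=\bar x-x$ and $s=J(x)^\top c(x)$. Then $J(x)d=-c(x)$, so $-s^\top d=\|c(x)\|^2$, and (2) follows. $\square$

### A.3 Proof of Theorem 2

Let $\Delta=2B_0+2y_{\max}B_c$, so that $|f_0+y_k^\top c|\le\Delta/2$ on $X$. In either phase, write
$$r_k=\|c(x_{k+1})\|,\qquad\Delta_k=\mathcal L_k(z_k)-\mathcal L_k(x_{k+1}).$$
To avoid a clash of indices, write $\bar r$ for the radius $r_0$ of Assumption 3.

**Size of the penalty.** Since $\mathcal L_k(x_{k+1})\le\mathcal L_k(\bar x)$,
$$H_\delta(c(x_{k+1}))\le H_\delta(c(\bar x))+\Delta/R_k.\tag{10}$$
Suppose stage $k$ is not the last, so that $r_k>\delta$.

If $R_k\ge4\Delta/\bar r$, then (10) gives $r_k\le\bar r$. Moreover, $\nabla\varphi(c(x_{k+1}))=y_k+\beta c(x_{k+1})$ with $\beta=R_k/r_k$. Theorem 1 and (5) then yield
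$$vR_kr_k^\theta\le B_h+1+B_0+B_c(y_{\max}+1).$$
If instead $R_k<4\Delta/\bar r$, then $R_kr_k^\theta\le4\Delta B_c^\theta/\bar r$. So there is a constant $C_1$ such that
$$R_kr_k^\theta\le C_1\quad\text{at every stage except the last.}\tag{11}$$

Each phase therefore ends after $O(\log(2/\varepsilon))$ stages, and $\sum_kR_k=O(\varepsilon^{-\theta})$. In the second phase $\omega_k=\varepsilon$, so the output is an $\varepsilon$-KKT point.

**Evaluations in the first phase.** We have $\Delta_0\le\Delta+B_c$. By (11) and $\varepsilon/2<r_k\le B_c$,
$$\Delta_{k+1}\le\Delta+2R_kr_k\le\Delta+2C_1r_k^{1-\theta}=O\big(\varepsilon^{-(\theta-1)_+}\big).$$
Also $\rho_k/\omega_k^2=\max\{\rho_k,2/\varepsilon\}$ and $\rho_k=O(R_k)$. By Theorem 1, the number of evaluations is
$$O\Big(\big(\varepsilon^{-\theta}+\varepsilon^{-1}\log(2/\varepsilon)\big)\,\varepsilon^{-(\theta-1)_+}\Big).$$
This is $O(\varepsilon^{-2})$ for $\theta\le1$. For $\theta>1$ it is $O(\varepsilon^{-p(\theta)})$, because $p(\theta)\ge\max\{2\theta-1,\theta+1\}$.

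**Evaluations in the second phase.** Now $H_\varepsilon(c(\bar x))\le\varepsilon/8$. At a stage other than the last, (10) gives $3R_k\varepsilon/8\le\Delta$. Hence
$$\sum_kR_k=O\big(\varepsilon^{-\min\{\theta,1\}}\big),\qquad\Delta_k\le\Delta+R_k\varepsilon/8=O(1).$$
Stage $k$ uses $O(\rho_k\varepsilon^{-2})$ evaluations. The total is $O(\varepsilon^{-2-\min\{\theta,1\}})$.

**Proximal steps.** If $L>0$, then $\kappa_k\le1+B_c^2/(L\delta)=O(1/\varepsilon)$. The terms $\log\kappa_k$ sum to $O(\log^2(2/\varepsilon))$. Theorem 1 thus gives $O(\varepsilon^{-p(\theta)-1/2})$ proximal steps.

**Affine constraints.** Here $\rho_k=L_0$ and $\kappa_k=O(R_k/\varepsilon)$. Every stage uses $O(\varepsilon^{-2})$ evaluations, so the number of proximal steps is
$$O\Big(\varepsilon^{-5/2}\sum_k\sqrt{R_k}\Big)=O\big(\varepsilon^{-(5+\theta)/2}\big).$$
The total number of evaluations is $\tilde O(\varepsilon^{-2})$.

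To remove the logarithm for $\theta<1$, it suffices to show $\sum_k\Delta_k=O(1)$ in the second phase. For $\theta=0$ there are only $O(1)$ stages. For $0<\theta<1$, we telescope
$$\mathcal L_{k+1}(z_{k+1})\le\mathcal L_k(x_{k+1})+(R_k+2y_{\max})r_k.$$
The added terms are summable because $r_k\le(C_1/R_k)^{1/\theta}$. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Lemma 2

In a witness $q$, replace each $w'_{ij}$ by
$$\min\big\{w_{ij},\ w'_{ij}+(\xi_{w_{ij}}-\xi_{w'_{ij}})_+\big\}.$$
The new vector $\tilde q$ lies in $P$. Each new coordinate is within $\eta$ of $\xi_{w_{ij}}$, so $\|\xi(u,u)-\tilde q\|_\infty\le\eta$.

By Cauchy–Schwarz, $\|V(\tilde q)-V(q)\|\le N\|u-u'\|/\ell$. Take $t'=\max\{t,6S\gamma\ell\|V(\tilde q)\|\}$, which is at most $\bar t$ by (6). $\square$

### B.2 Proof of Lemma 3

We move the witness with a velocity $\dot q$ satisfying $\dot w=\dot w'$. There is then a unique $\dot u$ in the span of the random directions with $\xi(\dot u,\dot u)=\dot q$. Along this motion, $\xi-q$ stays fixed. We treat the two ball constraints last.

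**Case $t>0$.** Let $q^\circ$ be obtained from $q$ by closing all gaps counted in $V$, keeping $b$, $z$ and $w-w'$ fixed. Then $q^\circ\in P$ and $V(q^\circ)=0$. Each coordinate of block $i$ drops by at most $V_i$.

Take $\dot q=q^\circ-q$ and $\dot t=-t$. This preserves (8), and $\|\dot u\|\le\sqrt2\,\ell\|V\|\le t/(4\gamma)$.

The numbers $\psi(b_{i-1})-\psi(b_i)$ are nonnegative and sum to at most $1$. So (6) and (7) give $\|\nabla_aF(\xi)\|\le1+S+\frac14\le3S$. Therefore
$$\dot\Phi\le3S\gamma\ell\|V\|-t\le-t/2.$$

**Case $t=0$ and $b_T<1$.** Here $V=0$, so
$$\|a-b\|\le\sqrt N\|w-w'\|\le N\delta/\ell+2\eta N\sqrt T<S.$$
Thus (P3) is strict. Take $\dot t=0$. Consider the first entry below $1$ in the nonincreasing list obtained from $b_1,\dots,b_T$ by inserting $z_m/\Lambda$ after $b_{mK}$.

If that entry is $z_m/\Lambda$, then $b_{mK}=1$ and $1\le z_m<\Lambda$. Raising $z_m$ at unit rate is feasible and gives $\nabla F(q)^\top\dot q=-1$.

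If that entry is $b_i$, raise all of block $i$ at unit rate. If $i=mK$, raise $z_m$ at unit rate as well. This is feasible and keeps $V=0$. Since $\psi(b_{i-1})=1$ and $0\le\chi\le3$ on $[0,\infty)$,
$$-\nabla F(q)^\top\dot q\ \ge\ (1-\psi(b_i))\chi'(a_i)+(a_i-1)_++\psi'(b_i)\ \ge\ 1-\psi(b_i)+\psi'(b_i)\ \ge\ 1.$$
The second inequality follows by treating $a_i\le2$ and $a_i>2$ separately. The third uses $\psi'\ge\psi$ on $[0,1]$.

In both subcases at most three arguments of $F$ move. So (7) gives $\dot\Phi\le-\gamma\ell/2$. Also $\|\dot u\|\le2\ell$.

**Ball constraints.** The constraint on $u'$ is inactive because $\delta<D_0$. If $\|u\|=D_0$, the component $u_\perp$ orthogonal to all the random directions has norm at least $\sqrt3D_0/2$. Replace $\dot u$ by $\dot u-\|\dot u\|u_\perp/\|u_\perp\|$. This leaves the readout unchanged, multiplies $\|\dot u\|$ by $\sqrt2$, and gives $u^\top\dot u<0$ unless $\dot u=0$.

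The full direction has norm at most $2t/\gamma$ in the first case and at most $4\ell$ in the second. Normalizing proves the lemma. $\square$

### B.3 Proof of Lemma 4

Condition on the algorithm's random seed. Arrange the directions in groups, block by block. Within block $k$, the order is
$$\{a_k\},\ \{e_{k1}\},\ \dots,\ \{e_{kN}\},\ \{b_k\},$$
and $z_m$ joins the group of $b_{mK}$. We simulate at most $Q$ calls with an oracle that discloses groups in this order and uses only disclosed directions.

**Evaluations.** If the next group is an $a$-group, disclose it. Then answer using the functions in which all undisclosed readout coordinates are replaced by zero.

At this point, either everything is disclosed, or for some $k$ the direction of $a_k$ is disclosed and that of $b_k$ is not. The undisclosed arguments of $F$ and $G$ are then $b_j$ for $j\ge k$, $a_j$ for $j>k$, and $z_m$ for $mK\ge k$. Both functions are independent of these arguments while all of them lie in $(-1/2,1/2)$.

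The answer is therefore correct if the undisclosed readouts of the query are at most $\eta$ in absolute value. By the cutoff, it is also correct if $\|u\|\ge2D_0$.

**Proximal steps.** These are projections onto $X$. If the next group is not an $a$-group, disclose it. The last disclosed group, if any, is now a $b$-group or a direction $e_{kj}$ disclosed in this call.

Call all disclosed coordinates *retained*, except for $w'_{kj}$ in the latter case. Define $Y'\supseteq Y$ by imposing the first condition of (8) only on retained coordinates. Answer by projecting with $Y'$ in place of $Y$.

Setting the non-retained coordinates of a vector in $P$ to zero preserves (P1)–(P4). It also increases no $V_j$, because the cut lies between blocks or within a pair. Hence a point of $Y'$ belongs to $Y$ if its non-retained readouts are at most $\eta$ in absolute value. When the simulated answer has this property, it is the true projection.

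**Probability.** Each simulated query, each simulated answer and the output are determined by the directions disclosed so far. Conditionally on them, each undisclosed direction $e$ is uniform on the unit sphere of their orthogonal complement. So any unit vector $\nu$ determined by them satisfies $\mathbb E(e^\top\nu)^2\le1/(n-n_1)$, where $n_1$ is the total number of directions.

The exceptional coordinate $w'_{kj}$ needs one more observation. The set $Y'$ constrains $u'$ only through its norm and its inner products with directions disclosed before the call. Orthogonally to those directions, the $u'$-part of the answer is therefore a multiple of the $u'$-part of the query. The line it spans is determined before $e_{kj}$ is disclosed.

Consequently, all answers are correct provided that at most $3n_1(Q+1)$ inequalities of the form
$$|e^\top\nu|\le\frac{\eta\ell}{2D_0\sqrt N}$$
hold. This count includes the inequalities ensuring that an output in $X$ has all undisclosed readouts at most $\eta$. By Chebyshev's inequality and a union bound, all of them hold with probability at least $1/2$ once $n$ is large.

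On this event the real and simulated runs coincide. An output in $X$ with $\xi_{b_i}>\eta$ then requires the group of $b_i$ to be disclosed. That takes at least $i$ evaluations and $i(N+1)$ proximal steps. $\square$

### B.4 Proof of Theorem 3

Each instance below has $D_0=O(1)$. Its nonlinear terms are $O(1)$-smooth, with $O(1)$ value and gradient at the origin. The cutoff therefore preserves $O(1)$-smoothness, and Assumptions 1 and 2 hold with constants independent of $\varepsilon$ and $n$.

It suffices to prove the bounds for $(\varepsilon/C')$-KKT points, with $C'$ a constant, and then rescale $\varepsilon$.

For $\theta\le1$, put $R=\varepsilon^{-\theta}$, so that $R\varepsilon\le1$. We use the inequality
$$\min\{Rr,R\varepsilon\}\le r^{1-\theta}\qquad(r>0).\tag{12}$$

**Affine constraints, $0\le\theta\le1$.** Choose
$$\gamma=\ell=\delta=\varepsilon,\quad N=\big\lceil\sqrt{R/\varepsilon}\,\big\rceil,\quad T=\lceil\varepsilon^{-2}\rceil,\quad M=0,\quad\bar t=12S^2\gamma\ell.$$
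Then $S=2N$, $D_0=O(1)$, $\bar t=O(R\varepsilon)$ and $6S\gamma N=O(R)$. Let
$$X=Y,\qquad g=\Phi,\qquad c=u-u'.$$
The function $g$ is $O(\gamma/\ell)=O(1)$-smooth.

By Lemma 2 and (12), a point with $\|c\|=r$ lies within $O(r^{1-\theta})$ of a feasible point. Claim 2 gives (2) on all of $X$.

Suppose $\|c\|\le\varepsilon$ and $\xi_{b_T}\le\eta$. Then $b_T<1$ in any witness. The direction of Lemma 3 lies in the kernel of $J$. By (9), the stationarity residual is at least $\varepsilon/8$ for every multiplier.

Lemma 4 now forces $T=\Omega(\varepsilon^{-2})$ evaluations and $TN=\Omega(\varepsilon^{-(5+\theta)/2})$ proximal steps.

**Nonconvex constraints, $0\le\theta\le1$.** Choose
$$\gamma=\delta=\varepsilon,\quad\ell=\varepsilon/R,\quad N=\lceil\varepsilon^{-1/2}\rceil,\quad K=\lceil R^2/\varepsilon\rceil,\quad M=\lceil1/(R\varepsilon)\rceil,$$
and let $T=MK$, $\Lambda=\sqrt{RK}$ and $\bar t=12S^2\gamma\ell$. Then $T=\Theta(R\varepsilon^{-2})$ and $S=2NR$. Again $D_0=O(1)$, $\bar t=O(R\varepsilon)$ and $6S\gamma N=O(R)$.

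Now $\Phi$ is only $O(R)$-smooth, so we move its rough part into a constraint. Let
$$W(u)=\gamma\ell\big(F(\xi)-G(\xi)\big).$$
We first show that $W$ is small on $Y$. Put $z_0=\Lambda$. By (P2) and (P4), $z_m/\Lambda\le b_i\le z_{m-1}/\Lambda$ for $(m-1)K<i\le mK$. Telescoping gives
$$0\le\sum_i\psi(b_i)-K\sum_m\psi(z_m/\Lambda)\le K.$$
Both $\zeta(s)$ and $R\zeta(s/R)$ lie in $[(s-R)_+,s_+]$. Hence, on $P$,
$$|F-G|\le3+S^2/2+4K+MR=O(K).$$
By (7), $|W|\le C_2R\varepsilon$ on $Y$ for an absolute constant $C_2$.

Let $\bar\tau=(C_2+2)R\varepsilon$, and define the problem in the variables $(u,u',t,\tau)$ by
$$X=Y\times[-\bar\tau,\bar\tau],\qquad g=\gamma\ell G(\xi)+t+\tau,\qquad c=\Big(u-u',\ \frac{W(u)-\tau}R\Big).$$
The function $G$ is $O(K/\Lambda^2+1/R)=O(1/R)$-smooth, and $\gamma/\ell=R$. So $g$ and $c$ are $O(1)$-smooth.

To check regularity, take a point with $\|c\|=r$. With $t'$ from Lemma 2, the point $(u,u,t',W(u))$ is feasible. By (12), its distance from the given point is at most
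$$r+O(\min\{Rr,R\varepsilon\})=O(r^{1-\theta}).$$
Since $u$ is fixed along the segment, $c$ is affine on it. Claim 2 gives (2).

Now suppose $\|c\|\le\varepsilon$ and $\xi_{b_T}\le\eta$. Then $|\tau|<\bar\tau$. Take the unit direction of Lemma 3, with $\dot\Phi=-\sigma\le-\varepsilon/8$, and extend it by $\dot\tau=\dot W$. The extended direction is feasible, lies in the kernel of $J$, and has $\dot g=-\sigma$.

We have $W=\Phi-t-\gamma\ell G(\xi)$, and the last two terms have gradients of norm $O(1)$ on $X$. So $|\dot\tau|\le\sigma+O(1)$. By (9), the stationarity residual is at least $\sigma/(\sigma+O(1))=\Omega(\varepsilon)$ for every multiplier.

Lemma 4 forces $T=\Omega(\varepsilon^{-2-\theta})$ evaluations and $TN=\Omega(\varepsilon^{-5/2-\theta})$ proximal steps.

**Nonconvex constraints, $1<\theta\le2$.** Since $\|c\|$ is bounded, the instance for exponent $1$ also satisfies (2) with exponent $\theta$. The bounds follow because $p(\theta)=p(1)$.

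**Nonconvex constraints, $\theta>2$.** Here we show that reaching feasibility is already hard. Choose
$$\gamma=\ell=\varepsilon^\theta,\quad\delta=18\varepsilon,\quad N=\lfloor\varepsilon^{-1/2}/100\rfloor,\quad T_0=\lceil\varepsilon^{1-2\theta}\rceil,\quad T=2T_0,\quad M=0,\quad\bar t=5\varepsilon.$$
Then $\gamma\ell S^2\le\varepsilon/6$, $6S\gamma N\le1/2$, $\gamma\ell T_0\in[\varepsilon,2\varepsilon]$ and $D_0=O(1)$. Let
$$X=Y,\qquad g=0,\qquad c=(u-u',c_0),\qquad c_0=\Phi+6\gamma\ell T_0.$$

For any witness, (6) and (7) give
$$-4-S^2/2\le F(\xi)+4\sum_i\psi(b_i)\le1.$$
For small $\varepsilon$, this has three consequences on $X$:

- (a) $t-5\varepsilon\le c_0\le18\varepsilon$.
- (b) If $t=0$ and $b_T=1$, then $c_0\le\gamma\ell(1-2T_0)<0$.
- (c) If $\xi_{b_{T_0}}\le\eta$, then $\sum_i\psi(b_i)\le T_0$, and so $c_0\ge\gamma\ell(2T_0-4-S^2/2)>\varepsilon$.

We verify (2) using (9) with $s=J^\top c$. Write $r=\|c\|>0$ and $r'=\|u-u'\|$.

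- If $r'\ge|c_0|$, use the direction $d=(0,u-u',t'-t)$ from Lemma 2. Then $s^\top d\le-r'^2/2$ and $\|d\|\le3r'/2$. The left side of (2) is at least $r'/3\ge r/5$.
- If $c_0<-r'$, then $t<\bar t$ by (a). Raising $t$ shows that the left side is at least $|c_0|\ge r/2$.
- If $c_0>r'$, then $r'\le\delta$ and $r\le26\varepsilon$ by (a). By (b), Lemma 3 applies. The left side is at least $\gamma c_0/8\ge(r/26)^\theta r/12$.

Since $r=O(1)$, (2) holds on $X$ with $v$ depending only on $\theta$. In particular, every minimizer of $\|c\|$ over $X$ is feasible, so the problem is feasible.

By (c) and Lemma 4, reaching $\|c\|\le\varepsilon$ takes $T_0=\Omega(\varepsilon^{1-2\theta})$ evaluations and $T_0N=\Omega(\varepsilon^{1/2-2\theta})$ proximal steps. $\square$
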